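# Removing Auxiliary Vertices from Hypergraph Cut Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted hypergraph with $n$ terminals defines a symmetric submodular function on the terminals: the value of a set is the weight of a minimum cut separating it from the other terminals. We ask how well this function can be approximated by the cut function of a hypergraph on the terminals alone. For graphs, Moitra showed that a factor of $O(\log n/\log\log n)$ suffices. We show that if every hyperedge has at most $r$ non-terminal vertices, then a factor of $O(\sqrt r\log n)$ suffices, and that the exponent $1/2$ is optimal. For every fixed $\epsilon>0$ and all large $r$, there are instances with $n$ polynomial in $r$ that require a factor larger than $r^{1/2-\epsilon}$. In particular, no polylogarithmic analogue of Moitra's theorem holds for hypergraphs of unbounded rank. The hard functions are symmetrized rank functions of explicit transversal matroids.

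**Keywords and phrases** Submodular Functions, Hypergraphs, Vertex Sparsifiers, Transversal Matroids

## 1 Introduction

Let $V$ be a set of $n\ge2$ elements. A function $f:2^V\to\mathbb R_{\ge0}$ is *symmetric submodular* when $f(S)=f(V\setminus S)$ and $f(S)+f(T)\ge f(S\cap T)+f(S\cup T)$ for all $S,T\subseteq V$. The basic examples come from hypergraphs. Say that a set $X$ *cuts* a set $e$ if $e$ has elements both inside and outside $X$. The *cut function* $d_G$ of a hypergraph $G$ with non-negative weights assigns to each vertex set the total weight of the hyperedges that it cuts. We call $f$ *$\alpha$-hypergraph-approximable* if some weighted hypergraph $H$ with vertex set $V$ satisfies

$$d_H(S)\le f(S)\le\alpha\, d_H(S)\quad\forall\ S\subseteq V.$$

Neither the number nor the size of the hyperedges of $H$ is restricted.

Devanur, Dughmi, Schwartz, Sharma, and Singh [6] showed that $\alpha=n-1$ is achievable, even by a graph, for every symmetric submodular function with $f(\emptyset)=0$. Beideman, Chandrasekaran, Chekuri, and Xu [2] proved by a counting argument that $\alpha=\Omega(n^{1/3}/\log^2n)$ is sometimes necessary. Their hard functions are *symmetrized rank functions* of matroids, that is, functions $\mathrm{rk}(S)+\mathrm{rk}(V\setminus S)-\mathrm{rk}(V)$. For uniform and partition matroids, they achieved $\alpha=64$.

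Their paper ends by asking whether additional vertices help. If the cut function is simply evaluated on subsets of $V$, they do not: the inequality $d_H(V)\le f(V)=0$ disconnects them from $V$. The situation changes if each additional vertex may choose its side. Let $G=(U,E)$ be a weighted hypergraph with $V\subseteq U$. We call the elements of $V$ *terminals* and the remaining vertices *auxiliary*. The *terminal cut function* of $G$ is the symmetric submodular function

$$f_G(S):=\min\{d_G(X):X\subseteq U,\ X\cap V=S\}.$$

For example, join each terminal to its own auxiliary vertex by a unit edge, and put one hyperedge of weight $\min\{b,n-b\}$ on all auxiliary vertices. Then $f_G$ is the symmetrized rank function of the uniform matroid of rank $b$. The positive result of [2] says that these auxiliary vertices can be removed at a constant loss. This suggests the following question.

▶ **Question 1.** *How well can the terminal cut function of a hypergraph be approximated by a hypergraph with no auxiliary vertices?*

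For graphs, this is the vertex cut sparsification problem of Moitra [13], who achieved a factor of $O(\log n/\log\log n)$. Polynomial-time constructions appear in [5, 7, 10], and Makarychev and Makarychev [10] proved a lower bound of $\Omega(\sqrt{\log n}/\log\log n)$ for approximation by graphs.

The vertex sparsifiers that we know for hypergraphs and for vertex cuts retain auxiliary vertices; see, for example, [3, 8]. Räcke, Schwartz, and Stotz [15] proved polynomial lower bounds for approximating such cuts by trees. Terminal cut functions of hypergraphs have also been studied as entanglement entropies [16]. We have not found Question 1 in the literature.

A first bound follows from the graph case. If $G$ has rank $r$, meaning that its hyperedges have at most $r$ vertices, then replacing each hyperedge by a star changes every cut by a factor of at most $r-1$. Moitra's theorem then gives $\alpha=O(r\log n/\log\log n)$. A graph on the terminals cannot avoid the linear dependence on $r$, even when $G$ is a single hyperedge [6]. That example is no obstacle for a hypergraph, so one might hope to remove the dependence on $r$ altogether.

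### 1.1 Our Results

We show that the correct exponent of $r$ is $1/2$.

Our lower bound uses a simple family of terminal cut functions. Consider a graph $\Gamma$ with non-negative vertex weights and a set $V$ of terminals. Its *vertex cut function* assigns to $S\subseteq V$ the minimum weight of a set of vertices, possibly including terminals, that meets every path from $S$ to $V\setminus S$. The *matching function* $\mu_\Gamma$ assigns to each vertex set $S$ the size of a maximum matching among the edges cut by $S$.

▶ **Proposition 2.** *Let $\Gamma$ be a graph of maximum degree at most $r$.*

1. *The matching function and every vertex cut function of $\Gamma$ are terminal cut functions of hypergraphs in which each hyperedge has at most one terminal and at most $r$ auxiliary vertices.*
2. *If $\Gamma$ is bipartite, then $\mu_\Gamma$ is the symmetrized rank function of a transversal matroid.*

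▶ **Theorem 3.** *For every $\epsilon>0$ there is a constant $C$ with the following property. For every sufficiently large $r$, there is a bipartite graph $\Gamma$ with maximum degree at most $r$ and at most $r^C$ vertices such that $\mu_\Gamma$ is not $r^{1/2-\epsilon}$-hypergraph-approximable. For fixed $\epsilon$, the graph can be constructed deterministically in time polynomial in $r$.*

▶ **Corollary 4.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some terminal cut function on $n$ terminals is not $n^c$-hypergraph-approximable. It can be chosen to be the symmetrized rank function of a transversal matroid that is constructible in polynomial time.*

Thus, the constant bound of [2] for uniform and partition matroids fails polynomially for transversal matroids, which generalize both. Our constant $c$ is very small and does not improve on the exponent $1/3$ for general matroids. The new points are the class of functions and the explicit construction. The argument of [2] relies on functions that have no short approximate description, whereas a matching function is described exactly by $n^2$ bits.

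Our main positive result matches the exponent in Theorem 3 for all hypergraphs.

▶ **Theorem 5.** *Let $G$ be a weighted hypergraph with $n\ge2$ terminals in which every hyperedge has at most $r\ge1$ auxiliary vertices. Then $f_G$ is $O(\sqrt{\min\{r,n\}}\,\log n)$-hypergraph-approximable. A randomized algorithm finds the approximating hypergraph in expected polynomial time, with operations on real numbers counted at unit cost.*

The bound does not depend on the weights or on the total number of auxiliary vertices. By Theorem 3, it cannot be improved to $r^{1/2-\epsilon}n^{o(1)}$ for any $\epsilon>0$. Proposition 2 gives the following special case, in which the exponent $1/2$ is again optimal.

▶ **Corollary 6.** *Matching functions and vertex cut functions of graphs of maximum degree $r$ are $O(\sqrt r\log n)$-hypergraph-approximable, where $n$ is the size of the ground set.*

**Techniques.** The graphs in Theorem 3 are built from strings and a set family with small pairwise intersections. We take this idea from the matching contractors of Assadi, Bernstein, Langley, Lau, and Wang [1], which obstruct sparsification by subgraphs. To rule out arbitrary hypergraphs, we prove an inequality that compares the projections of any set of strings with the probability that a random box meets it.

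For Theorem 5 we use the multiplicative weights framework of Räcke [14], which was applied to vertex sparsifiers by Englert et al. [7]. We also use the exponential shifts of Miller, Peng, and Xu [12], at scales that depend on the distance to the terminals as in [4, 9]. The new step concerns the auxiliary vertices. The graph constructions merge each one into a single terminal. We instead give it a pairwise intersecting family of terminal sets, and let each incident hyperedge choose the member that suits its own length.

### 1.2 Preliminaries

We write $\log$ for the base-2 logarithm, $[k]$ for $\{1,\dots,k\}$, and $[a,b]$ for the set of integers between $a$ and $b$ inclusive, which is empty if $a>b$. Hyperedges of weight zero or with fewer than two vertices do not affect cuts, so we may discard them.

The *transversal matroid* of a family of sets has as its independent sets the partial transversals, that is, the sets whose elements can be assigned to distinct members of the family that contain them. We use König's theorem: in a bipartite graph, a maximum matching and a minimum vertex cover have the same size.

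### 1.3 Proof of Proposition 2

**Proof.** Create an auxiliary vertex for each edge of $\Gamma$. For each vertex $v$ of $\Gamma$, create a hyperedge $e_v$ with the weight of $v$. It consists of the edges at $v$, together with $v$ itself if $v$ is a terminal.

Suppose that $X\cap V=S$. Along a path of $\Gamma$ from $S$ to $V\setminus S$, consecutive hyperedges $e_v$ intersect. The first meets $X$ and the last meets its complement, so $X$ cuts one of them. Hence $\{v:X\text{ cuts }e_v\}$ meets every such path.

Conversely, suppose that $Z$ meets every such path. Let $R$ be the set of vertices reachable from $S\setminus Z$ in $\Gamma-Z$, and let $X$ consist of $S$ and all edges with an endpoint in $R$. Then $e_v\subseteq X$ for $v\in R$, and $e_v\cap X=\emptyset$ for $v\notin R\cup Z$. So $X$ cuts $e_v$ only if $v\in Z$. This proves the first statement for vertex cut functions.

When all vertices are terminals of unit weight, the sets $Z$ above are exactly the vertex covers of the edges cut by $S$. By König's theorem, the vertex cut function is then $\mu_\Gamma$.

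Now let $\Gamma$ be bipartite with sides $P$ and $P'$. For each $v\in P'$, take the set consisting of $v$ and its neighbors, and consider the transversal matroid of this family. Write $\nu(A,B)$ for the size of a maximum matching between $A$ and $B$. A largest partial transversal in $S$ may be assumed to assign each $v\in S\cap P'$ to its own set. Therefore $\mathrm{rk}(S)=|S\cap P'|+\nu(S\cap P,P'\setminus S)$, and

$$\mathrm{rk}(S)+\mathrm{rk}(V\setminus S)-\mathrm{rk}(V)=\nu(S\cap P,P'\setminus S)+\nu(P\setminus S,S\cap P')=\mu_\Gamma(S).\qquad◀$$

## 2 Lower Bound

This section proves Theorem 3 and Corollary 4. We will evaluate $\mu_\Gamma$ only on subsets of one side of $\Gamma$, where it is monotone. The first lemma lets us count the hyperedges that a set meets in place of those that it cuts.

▶ **Lemma 7** (Coverage functions suffice). *Let $f:2^V\to\mathbb R_{\ge0}$ be $\alpha$-hypergraph-approximable and non-decreasing on the subsets of $P\subseteq V$. Then there are weights $w_e\ge0$ on the non-empty sets $e\subseteq P$ such that $g(S):=\sum_{e:\,e\cap S\ne\emptyset}w_e$ satisfies*

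$$f(S)/\alpha\le g(S)\le2f(S)\quad\forall\ S\subseteq P.$$

**Proof.** Let $H$ be the approximating hypergraph, with all hyperedges of size at least two. Let $g(S)$ be the weight of its hyperedges that meet $S$. Intersecting each hyperedge with $P$ shows that $g$ has the stated form. Clearly $g(S)\ge d_H(S)\ge f(S)/\alpha$.

A uniformly random subset $S'$ of $S$ cuts each hyperedge that meets $S$ with probability at least $1/2$. Hence $g(S)\le2\,\mathbb E\,d_H(S')\le2\,\mathbb E f(S')\le2f(S)$. ◀

We now describe the graph. Fix integers $q\ge2$ and $k\ge h\ge1$, and a family $\mathcal J$ of $K$ subsets of $[k]$, each of size $h$. Put $P:=[q]^k$ and $R:=q^h$. We call the elements of $P$ *points*, and write $\pi_J$ for the projection onto the coordinates in $J$.

For $J\in\mathcal J$, a *$J$-cell* is a set of $R$ points obtained by fixing all coordinates outside $J$. Let $\Gamma$ be the incidence graph between points and cells. Points have degree $K$ and cells have degree $R$. For $S\subseteq P$, the value $\mu_\Gamma(S)$ is the largest number of points of $S$ that can be assigned to distinct cells containing them.

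Call $\mathcal J$ *$(t,L)$-spread* if, for every $Z\subseteq[k]$ with $|Z|\le\log R$, at most $L$ members $J\in\mathcal J$ satisfy $|J\cap Z|>t$. A *random box* is a set $A=A_1\times\dots\times A_k$, where the $A_i$ are independent uniformly random subsets of $[q]$.

▶ **Lemma 8** (Projections and boxes). *If $\mathcal J$ is $(t,L)$-spread with $t\ge 0$, then every non-empty $e\subseteq P$ satisfies*

$$\sum_{J\in\mathcal J}|\pi_J(e)|\le L|e|+2^{h+1}q^tK\cdot2^k\Pr[A\cap e\ne\emptyset].$$

**Proof.** Greedily choose a set $N\subseteq e$ of points at pairwise Hamming distance greater than $\log R$. Stop when $|N|=R$ or when no point can be added. We first show that

$$\sum_{J\in\mathcal J}|\pi_J(e)|\le L|e|+2^hq^tK|N|.\tag{1}$$

If $|N|=R$, this holds because every projection has at most $R$ elements.

Otherwise, every $y\in e$ is within distance $\log R$ of some $x(y)\in N$. Call a pair $(y,J)$ *heavy* if $y$ and $x(y)$ differ in more than $t$ coordinates of $J$. Since $\mathcal J$ is spread, there are at most $L|e|$ heavy pairs. If $(y,J)$ is not heavy, then $\pi_J(y)$ is within distance $t$ of an element of $\pi_J(N)$. For each $J$, at most $2^hq^t|N|$ strings have this property. This proves (1).

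Each point lies in $A$ with probability $2^{-k}$. Two points at distance $s$ both lie in $A$ with probability $2^{-k-s}$, which is at most $2^{-k}/R$ for distinct points of $N$. By inclusion–exclusion and $|N|\le R$,

$$2^k\Pr[A\cap e\neq\emptyset]\ge|N|-\frac1R\binom{|N|}2\ge\frac{|N|}2.$$

Substituting this in (1) proves the lemma. ◀

▶ **Lemma 9.** *If $\mathcal J$ is $(t,L)$-spread with $t\ge0$ and $\mu_\Gamma$ is $\alpha$-hypergraph-approximable, then*

$$\alpha\ge\frac{K}{2L+4^{h+1}q^tK^2/R}.$$

**Proof.** We evaluate $\mu_\Gamma$ on three kinds of sets.

- *Single points.* Each has value at most $1$.
- *Fibers.* For $J\in\mathcal J$, the fibers $\pi_J^{-1}(z)$ with $z\in[q]^J$ partition $P$. Distinct points of a fiber lie in distinct $J$-cells, so the value of a fiber equals its size.
- *Boxes.* A box $A$ meets at most $\prod_{i\notin J}|A_i|$ of the $J$-cells. Hence $\mathbb E\,\mu_\Gamma(A)\le K(q/2)^{k-h}=2^{h-k}K|P|/R$.

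Let $g$ and $w$ be given by Lemma 7. A set $e$ meets exactly $|\pi_J(e)|$ fibers of $\pi_J$. By Lemma 8,

$$\begin{aligned}
\frac{K|P|}{\alpha}&\le\sum_{J\in\mathcal J}\sum_{z\in[q]^J}g(\pi_J^{-1}(z))=\sum_ew_e\sum_{J\in\mathcal J}|\pi_J(e)|\\
&\le L\sum_{x\in P}g(\{x\})+2^{h+1}q^tK\cdot2^k\,\mathbb E\,g(A)\\
&\le2L|P|+4^{h+1}q^tK^2|P|/R.\qquad◀
\end{aligned}$$

For example, let $h=1$ and let $\mathcal J$ consist of all singletons. This family is $(0,\log R)$-spread, and $K=\lceil\sqrt{R\log R}\,\rceil$ gives $\alpha=\Omega(\sqrt{R/\log R})$. However, this graph has $R^K$ points, so the bound is less than $\log n$. To make the graph polynomially small, we obtain $\mathcal J$ from a Gilbert–Varshamov code.

▶ **Lemma 10** (Spread families exist). *Let $a$ and $h$ be positive integers, and put $q:=4^a$, $p:=2^{4a^3(a+1)}$, and $k:=ph$. There is an $(h/a,4a^2)$-spread family of $K=2^{ah}$ subsets of $[k]$ of size $h$. It can be found in time polynomial in $p^h$.*

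**Proof.** Put $\gamma:=1/(4a^3)$. The number of words in $[p]^h$ that agree with a given word in more than $\gamma h$ positions is at most $2^hp^{h-\gamma h}=p^h/K$. So we can greedily choose $K$ words, any two of which agree in at most $\gamma h$ positions. Identify $[k]$ with $[h]\times[p]$, and turn each chosen word $z$ into the set $\{(i,z_i):i\in[h]\}$. Any two of these sets share at most $\gamma h$ elements.

Suppose that $4a^2$ of the sets each have more than $h/a$ elements in $Z$. By inclusion–exclusion,

$$|Z|>4ah-\binom{4a^2}2\gamma h\ge2ah=\log R.$$

Hence the family is spread. ◀

**Proof of Theorem 3.** Fix an integer $a>2/\epsilon$, and let $q$ and $p$ be as in Lemma 10. Let $h$ be the largest integer with $R=q^h\le r$, so that $R>r/q$. Build $\Gamma$ from the family in Lemma 10. Since $K=\sqrt R$, the graph has maximum degree $R\le r$ and at most $2|P|=2R^p\le r^{p+1}$ vertices. For fixed $a$, it can be constructed in time polynomial in $r$.

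With $t=h/a$ we have $4^hq^t=16^h=R^{2/a}$. By Lemma 9, any approximation factor satisfies

$$\alpha\ge\frac{\sqrt R}{8a^2+4R^{2/a}}.$$

This exceeds $r^{1/2-\epsilon}$ for all sufficiently large $r$. ◀

**Proof of Corollary 4.** Apply Theorem 3 with $\epsilon=1/4$ and $r=\lfloor n^{1/C}\rfloor$, and add isolated vertices until there are $n$ vertices. An isolated vertex $v$ has $\mu_\Gamma(\{v\})=0$, so an approximating hypergraph cannot join it to any other vertex. The lower bound $r^{1/4}$ therefore persists. Proposition 2 completes the proof. ◀

## 3 Upper Bound

We turn to Theorem 5. The function $f_G$ is a sum over the connected components of $G$, and components with fewer than two terminals contribute nothing. We may therefore assume that $G=(U,E)$ is connected and has positive weights $w$.

Given lengths $\ell:E\to\mathbb R_{>0}$, let $\rho$ be the shortest path metric on $U$. Here a path is a sequence of hyperedges in which consecutive members intersect, and its length is the sum of their lengths. Any two vertices of a hyperedge $e$ are within distance $\ell(e)$. We write $\rho(e,t):=\min_{u\in e}\rho(u,t)$.

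Section 3.1 reduces the theorem to a problem about this metric, and Section 3.2 solves that problem.

### 3.1 Witness Maps

A map $Q:E\to2^V$ is a *witness map* if every $S\subseteq V$ extends to a set $X\subseteq U$ with $X\cap V=S$ such that

$$X\text{ cuts }e\ \Longrightarrow\ S\text{ cuts }Q(e)\qquad\forall\ e\in E.$$

The *cost* of $e$ under $Q$ and $\ell$ is

$$\mathrm{cost}(e):=\ell(e)+\sum_{t\in Q(e)}\rho(e,t).$$

The next lemma adapts the argument of [14, 7] to witness maps.

▶ **Lemma 11** (Cheap witness maps suffice). *Suppose that for all positive lengths $\ell$ there is a witness map with $\sum_ew_e\,\mathrm{cost}(e)\le\beta\sum_ew_e\ell(e)$. Then $f_G$ is $4\beta$-hypergraph-approximable. The approximating hypergraph can be computed from $O(|E|\log(2|E|))$ such maps.*

**Proof.** Fix $\ell$ and a map $Q$ as in the hypothesis. Let $d_Q$ be the cut function of the hypergraph on $V$ that has a hyperedge $Q(e)$ of weight $w_e$ for each $e\in E$. Let $R(e)\subseteq E$ consist of $e$ and a shortest path from $e$ to each terminal in $Q(e)$. Define the *load* of $e'\in E$ by

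$$z_{e'}:=\frac1{w_{e'}}\sum_{e:\,e'\in R(e)}w_e.$$

The total length of $R(e)$ is at most $\mathrm{cost}(e)$, so

$$\sum_{e}w_e\ell(e)z_e\le\beta\sum_ew_e\ell(e).\tag{2}$$

Moreover, for every $X\subseteq U$ with $X\cap V=S$,

$$f_G(S)\le d_Q(S)\le\sum_{e:\,X\text{ cuts }e}w_ez_e.\tag{3}$$

The first inequality follows from the definition of a witness map. For the second, note that $R(e)$ is connected and covers $Q(e)$. If $S$ cuts $Q(e)$, then $X$ cuts a member of $R(e)$.

We now average several maps so that all loads become small. Start with $y_e=0$ for all $e$. In round $i$, apply the hypothesis to the lengths $\ell(e)=\exp(y_e)/w_e$ to obtain a map $Q_i$ with loads $z^i$. Put $\eta_i:=1/\max_ez^i_e$, and add $\eta_iz^i$ to $y$. Stop as soon as $Y:=\max_ey_e\ge2\ln(2|E|)$. Each round increases some $y_e$ by $1$, so there are $O(|E|\log(2|E|))$ rounds.

Since $\exp(x)\le1+2x$ for $0\le x\le1$, inequality (2) shows that round $i$ multiplies $\sum_e\exp(y_e)$ by at most $1+2\beta\eta_i$. At the end we have $Y\le\ln|E|+2\beta\sum_i\eta_i$, and hence $Y\le4\beta\sum_i\eta_i$.

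The function $d:=Y^{-1}\sum_i\eta_id_{Q_i}$ is the cut function of a hypergraph on $V$. Applying (3) with a set $X$ that attains $f_G(S)$ gives

$$\frac{f_G(S)}{4\beta}\le d(S)\le\frac1Y\sum_{e:\,X\text{ cuts }e}w_ey_e\le f_G(S).\qquad◀$$

### 3.2 Witness Maps from Intersecting Families

Fix positive lengths $\ell$. Let $D(u):=\min_{t\in V}\rho(u,t)$, which is positive for every auxiliary vertex. We use the following form of exponential shift clustering [12, 11]. Appendix A contains a proof.

▶ **Lemma 12.** *There are jointly distributed random maps $\phi_j:U\to V$, one for each $j\in\mathbb Z$, with the following properties.*

1. *Every outcome satisfies $\rho(u,\phi_j(u))\le D(u)+2^j\ln(2n)$ for all $u$ and $j$.*
2. *If $e\in E$ and $\ell(e)\le2^j$, then $\mathbb E\big[|\phi_j(e)|-1\big]\le13\,\ell(e)/2^j$.*

Put $r_0:=\min\{r,n\}$ and $\Lambda:=1+\ln(2n)$. Let $m$ be the least positive integer with $4^m\ge r_0$, so that $\sqrt{r_0}\le2^m\le2\sqrt{r_0}$.

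To motivate the construction, give each hyperedge $e$ a budget of about $\sqrt{r_0}\Lambda\ell(e)$ for reaching terminals $\phi_j(u)$ with $u\in e$. At scales $2^j\ge\ell(e)$, its vertices choose only a constant number of terminals in expectation. So $e$ can afford the scales from $\ell(e)$ to $\sqrt{r_0}\,\ell(e)$. At smaller scales they may choose $r_0$ different terminals, so $e$ can afford only the scales below $\ell(e)/\sqrt{r_0}$. The gap between the two ranges is short enough that any two hyperedges can afford a common scale.

Formally, for integers $b\le i$, define

$$W(b,i):=[b,\,i-m]\cup[i,\,i+m].$$

▷ **Claim 13.** If $b\le i\le i'$, then $W(b,i)\cap W(b,i')\ne\emptyset$.

**Proof.** If $i'\le i+m$, both sets contain $i'$. Otherwise $b\le i\le i'-m$, and both sets contain $i$. ◀

**The construction.** Sample the maps $\phi_j$ and, independently, a uniformly random real number $\theta$ between $0$ and $1$. For auxiliary vertices $u$ and hyperedges $e$, put

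$$b(u):=\lceil\log D(u)+\theta\rceil,\qquad i(e):=\lceil\log\ell(e)\rceil.$$

Then $D(u)\le2^{b(u)}\le4D(u)$. Let $j^*$ be $m$ plus the largest of all the numbers $b(u)$ and $i(e)$.

The *profile* of an auxiliary vertex $u$ consists of $b(u)$ and the sequence $(\phi_j(u))_{j\in[b(u),j^*]}$. Its *quorums* are the sets

$$C_i(u):=\{\phi_j(u):j\in W(b(u),i)\},\qquad i\in[b(u),\,j^*-m].$$

The quorums of $u$ depend only on its profile, and any two of them intersect by Claim 13.

A hyperedge is *dead* if all its vertices are auxiliary and have the same profile. Otherwise it is *alive*. We set $Q(e):=\emptyset$ if $e$ is dead. If $e$ is alive, we set

$$Q(e):=(e\cap V)\cup\bigcup_{u\in e\setminus V}C_{\max\{b(u),\,i(e)\}}(u).$$

▷ **Claim 14.** For every outcome, $Q$ is a witness map.

**Proof.** Given $S\subseteq V$, let $X$ consist of $S$ and every auxiliary vertex that has a quorum contained in $S$. Vertices with equal profiles lie on the same side, so $X$ cuts no dead hyperedge.

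Let $e$ be alive and suppose that $S$ does not cut $Q(e)$. If $Q(e)\subseteq S$, then $e\subseteq X$. Otherwise $Q(e)\cap S=\emptyset$. In that case no terminal of $e$ lies in $X$, and each auxiliary vertex $u\in e$ has a quorum disjoint from $S$. Every quorum of $u$ meets this one, so none is contained in $S$. Hence $e\cap X=\emptyset$. ◀

It remains to bound the cost. Fix a hyperedge $e$, and write

$$s:=\ell(e),\qquad \Delta:=\min_{u\in e}D(u),\qquad M:=\max\{s,\Delta\}.$$

Every $u\in e$ satisfies $\Delta\le D(u)\le\Delta+s$.

▷ **Claim 15.** The probability that $e$ is alive is at most $28s/M$.

**Proof.** This is trivial if $M=s$. Otherwise $M=\Delta>s$, and $e$ contains no terminal. The probability that $b(\cdot)$ is not constant on $e$ is at most $\log(1+s/\Delta)\le2s/\Delta$.

If $b(\cdot)$ is constant on $e$ and $e$ is alive, then $|\phi_j(e)|\ge2$ for some $j$ with $2^j\ge\Delta$. By Lemma 12, this has probability at most $\sum_{j:\,2^j\ge\Delta}13s/2^j\le26s/\Delta$. ◀

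▶ **Lemma 16.** *Every hyperedge $e$ satisfies $\mathbb E[\mathrm{cost}(e)]\le1000\sqrt{r_0}\,\Lambda\,\ell(e)$.*

**Proof.** For an auxiliary vertex $u\in e$, put $i_u:=\max\{b(u),i(e)\}$. The bounds $\Delta\le2^{b(u)}\le4(\Delta+s)$ and $s\le2^{i(e)}\le2s$ give

$$M\le2^{i_u}\le8M.$$

Terminals in $e$ are at distance zero from $e$. Every other terminal $t\in Q(e)$ equals $\phi_j(u)$ for some auxiliary $u\in e$ and some $j\in W(b(u),i_u)$. Since $2^j\ge2^{b(u)}\ge D(u)$, Lemma 12 gives $\rho(e,t)\le\Lambda2^j$. We treat the two parts of $W(b(u),i_u)$ separately.

*Low scales: $j\in[b(u),i_u-m]$.* This range is non-empty only if $i_u>b(u)$, that is, only if $i_u=i(e)$. For each $j$, the auxiliary vertices of $e$ have at most $r_0$ distinct images under $\phi_j$. These scales therefore contribute at most

$$r_0\Lambda\sum_{j\le i(e)-m}2^j\le\frac{4r_0\Lambda s}{2^m}\le4\sqrt{r_0}\,\Lambda s.$$

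*High scales: $j\in[i_u,i_u+m]$.* All these scales lie in the deterministic set $I:=\{j\in\mathbb Z:M\le2^j\le2^{m+3}M\}$. It satisfies $|I|\le m+4$ and $\sum_{j\in I}2^j\le2^{m+4}M$. Let $\chi$ be the indicator that $e$ is alive. The contribution of the high scales is at most

$$\Lambda\sum_{j\in I}2^j\chi\,|\phi_j(e)|\le\Lambda\sum_{j\in I}2^j\big(\chi+|\phi_j(e)|-1\big).$$

By Claim 15 and Lemma 12, its expectation is at most

$$\Lambda\Big(2^{m+4}M\cdot\frac{28s}M+13(m+4)s\Big)\le(896+65)\sqrt{r_0}\,\Lambda s,$$

where we used $m\le2^{m-1}\le\sqrt{r_0}$.

Adding $s$ to the two contributions proves the lemma. ◀

**Proof of Theorem 5.** By Claim 14, Lemma 16, and Markov's inequality, the random map $Q$ satisfies the hypothesis of Lemma 11 with $\beta=2000\sqrt{r_0}\,\Lambda$ with probability at least $1/2$. Hence $f_G$ is $8000\sqrt{r_0}\,\Lambda$-hypergraph-approximable.

For the algorithm, we compute the cost of each sampled map and resample until it is small enough. This takes at most two trials per round in expectation. The lengths used in Lemma 11 differ by a factor of $O(|E|^2\max_ew_e/\min_ew_e)$ at most, so profiles involve only polynomially many scales. Each $\phi_j$ is computed from shortest path distances by the formula in Appendix A. ◀

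## 4 Conclusion

When each hyperedge has at most $r$ auxiliary vertices, all auxiliary vertices can be removed at a loss of $O(\sqrt r\log n)$. The exponent of $r$ is optimal, already for matching functions of bipartite graphs whose size is polynomial in $r$.

Two quantitative questions remain. First, we have not determined the loss in terms of $n$ alone: our bounds are $n^c$ for a small constant $c>0$ and $O(\sqrt n\log n)$. Second, we do not know the best dependence on $\log n$ in Theorem 5. It would also be interesting to know which vertex cut functions of unbounded degree admit a polylogarithmic factor. Planar graphs are a natural first case.

## A Proof of Lemma 12

**Proof.** Let $(\xi_t)_{t\in V}$ be independent exponential random variables with mean $1$. Define

$$\phi_j(u):=\operatorname*{arg\,min}_{t\in V}\big(\rho(u,t)-2^j\xi_t\big).$$

Ties have probability zero, and we break them by a fixed order. Let $\mathcal E$ be the event that $\xi_t\le\ln(2n)$ for all $t$. A union bound gives $\Pr[\mathcal E]\ge1/2$. We show that the maps, conditioned on $\mathcal E$, have both properties.

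Comparing $t=\phi_j(u)$ with a terminal nearest to $u$ gives $\rho(u,t)-2^j\xi_t\le D(u)$. On $\mathcal E$, this implies the first property.

For the second property, we first work without conditioning. Fix $u_0\in e$ and $t\in V$, and put $x:=\ell(e)/2^j\le1$. Fix all the variables other than $\xi_t$. There is then a real threshold $a$ such that, apart from ties, $\phi_j(u_0)=t$ exactly when $\xi_t\ge a$.

Replacing $u_0$ by another vertex of $e$ changes its distance to every terminal by at most $\ell(e)$. So $t\in\phi_j(e)$ implies $\xi_t\ge a-2x$. Since $\Pr[\xi_t\ge a]=\min\{1,\exp(-a)\}$, we have

$$\Pr[\xi_t\ge a-2x]\le\exp(2x)\Pr[\xi_t\ge a].$$

Averaging over the other variables and summing over $t$ gives

$$\mathbb E\,|\phi_j(e)|\le\exp(2x)\sum_{t\in V}\Pr[\phi_j(u_0)=t]=\exp(2x)\le1+6.5x.$$

Finally, $|\phi_j(e)|-1$ is non-negative, so conditioning on $\mathcal E$ at most doubles its expectation. ◀
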